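# Learning Unordered Tree Patterns with Into Matching: Lower Bounds for Two Trees and for Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of unordered tree patterns under one-to-one *into* matching, in which an instance may have extra children. Amoth, Cull and Tadepalli stated that, over an infinite alphabet, such patterns and their unions (forests) are learnable in polynomial time from equivalence and membership queries. We show that the result needs both a single target tree and a large alphabet. Our lower bounds allow equivalence, subset and membership queries, with arbitrary forests as hypotheses, and they count the total number of trees in the queries. Over an infinite alphabet, a union of two depth-2 patterns of total size $n$ can require $2^{\Omega(\sqrt n)}$ trees, so the published claim for forests is false. Over any alphabet of $q\ge2$ labels, a single pattern with $k$ variables and size polynomial in $q+k$ can require $\min(q,k)^{\Omega(k)}$ trees. For $q\le k$ this exponent is optimal up to a constant factor. A single pattern is learnable in polynomial time if it has at most $q$ distinct constants and variables, but not if it may have $q+\lceil\log_2 q\rceil$.

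## 1 INTRODUCTION

A tree pattern describes a set of labeled trees by leaving some leaves as variables. When siblings are unordered, a learner cannot tell which parts of two examples correspond, and repeated variables become difficult to locate. We ask when this difficulty can be overcome in the query model of [Angluin, 1988].

Unions of ordered patterns are learnable from equivalence and membership queries, under conditions on the alphabet [Arimura, Ishizaka, & Shinohara, 1995; Amoth, Cull, & Tadepalli, 1998]. For unordered patterns, [Amoth, Cull, & Tadepalli, 1999] compare two kinds of matching. With *onto* matching, a pattern must account for every child, and they prove that single trees are not properly learnable. With *into* matching, extra children are permitted. For that case they give an algorithm that duplicates leaves, relabels the copies, and prunes. They conclude that trees (their Theorem 8) and forests (their Corollaries 10 and 11) are learnable over an infinite alphabet. The journal version extends the onto lower bound to forests and repeats the positive claims [Amoth, Cull, & Tadepalli, 2001].

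Using the definition of into matching in the 1999 paper, we find two limits to the positive result.

The first is the number of trees. A second tree in the target can accept the enlarged instances on which the learner relies, so that queries about them reveal nothing. Section 3 turns this into a lower bound for all learners that use forests as hypotheses. It refutes the two corollaries on forests.

The second is the alphabet. The 1999 analysis explicitly invokes an infinite alphabet only to pass from trees to forests and to simulate subset queries. One might therefore expect a single tree to remain learnable from subset queries over a finite alphabet. Section 4 shows that this fails for every finite alphabet with at least two labels. It fails even if the target uses only two labels and the number of unused labels is a constant fraction of its number of variables.

Section 5 gives the corresponding upper bounds. In particular, one label for each distinct constant and variable is enough to learn a single tree.

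## 2 DEFINITIONS

Let $\Sigma$ be an alphabet of at least two labels, known to the learner. An *instance* is a finite rooted unordered tree labeled from $\Sigma$. A *pattern* may also have variables at its leaves. Its *symbols* are its distinct constants and variables, and its *size* is its number of nodes. Isomorphic trees are regarded as equal. A *forest* is a finite set of patterns.

**Matching:** Write $f(s_1\dots s_k)\sqsubseteq g(t_1\dots t_l)$ if $f=g$, $0\le k\le l$, and some injection $\pi$ satisfies $s_i\sqsubseteq t_{\pi(i)}$ for all $i$. Thus $s\sqsubseteq t$ means that $s$ can be obtained from $t$ by repeatedly deleting non-root leaves. We then say that $t$ *contains* $s$. A pattern $p$ *matches* $t$ if $p\sigma\sqsubseteq t$ for some substitution $\sigma$ of instances for variables. This is the into semantics of [Amoth, Cull, & Tadepalli, 1999, Section 2]. The set of instances matched by $p$ is $L(p)$, and a forest denotes the union of the sets of its trees.

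Cutting each $\sigma(x)$ down to its root preserves a match. It therefore suffices to consider *assignments* $\theta$, which map variables to labels and fix constants. We call $p\theta$ an *image* of $p$. So $L(p)$ consists of the instances that contain an image of $p$. All images have the size of $p$, and hence they are exactly the minimal members of $L(p)$.

**Queries:** A membership query (MQ) asks whether the target matches a given instance. A subset query (SQ) asks whether a given forest denotes a subset of the target. An equivalence query (EQ) asks whether a given forest denotes exactly the target, and receives a counterexample if it does not. We require the learner to finish with a successful EQ.

The *cost* of a query is the number of trees in it, and is at least 1. The cost of a run is the sum over its queries. Cost is a lower bound on running time, although it charges nothing for computation or for the size of individual trees.

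Both negative results use the following variant of the adversary arguments of [Angluin, 1988; Angluin, 1990].

**Lemma 1** *Let $(L_z)_{z\in Z}$ be a finite family of targets. Let $L_*$ be a subset of every $L_z$ that is upward closed under $\sqsubseteq$. Let $E\subseteq L_*$ be a finite nonempty set of instances of size at most $n$. Suppose that*

*(a) each instance outside $L_*$ lies in $L_z$ for at most $|Z|/N$ values of $z$, and*

*(b) each pattern $h$ with $L(h)\subseteq L_*$ matches at most $|E|/N$ members of $E$.*

*Then every learner has cost at least $N$ on some $L_z$, even if all counterexamples have size at most $n$.*

**Proof:** Answer MQ and SQ as if the target were $L_*$. A positive answer is correct for all $z$. A negative answer is witnessed by one instance outside $L_*$.

Consider an EQ with fewer than $N$ trees. If it misses a member of $E$, return that member, which is a correct answer for all $z$. Otherwise one of its trees $h$ matches more than $|E|/N$ members of $E$. This $h$ has size at most $n$. By (b) and upward closure, some image of $h$ lies outside $L_*$. Return that image.

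By (a), each answer is wrong for at most $|Z|/N$ values of $z$. While the total cost is below $N$, some target is consistent with all the answers, and no EQ has succeeded. □

The cost bound is unchanged if SQ also returns its witness. By fixing the coins, the same proof shows that a randomized learner of cost at most $Q<N$ succeeds with probability at most $Q/N$ for uniformly random $z$.

## 3 NEGATIVE RESULT FOR TWO TREES

### 3.1 EXAMPLE ILLUSTRATING THE PROOF

Let the target consist of $R(x\,x\,y\,y\,y\,y\,y\,y)$ and $R(x_1\dots x_9)$, and let the example be a root $R$ with eight equal leaves. The 1999 algorithm turns these leaves into one variable and adds eight copies of a new variable. It then deletes copies of the two variables alternately, as long as SQ agrees.

The second target tree accepts every hypothesis with at least nine leaves. Deletion stops at five copies of one variable and four of the other. No later step creates six equal leaves, so the hypothesis keeps at least nine leaves and never covers the example.

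This defeats only one algorithm. For a general bound we make the first tree hard to learn under onto matching, and let the second tree accept all useful enlargements of it.

### 3.2 NON-LEARNABILITY OF TWO TREES

**Theorem 2** *Let $\Sigma$ be infinite. For every $k\ge1$ there is a family of forests, each consisting of two depth-2 patterns of total size $20k^2+26$, on which every learner using EQ, SQ and MQ with forests as hypotheses has worst-case cost at least $2^k$. This holds even if no counterexample is larger than the target.*

**Proof:** Take distinct constants $R,A,M,M',0,1$ and $I_{ij}$ for $1\le i,j\le k$. A *cell* is a subtree
$$\{s,t\}_{ij}=A(M\;M'\;I_{ij}\;I_{ij}\;I_{ij}\;s\;t).$$
Whatever labels $s$ and $t$ receive, the cell determines its address $(i,j)$ and its unordered pair $\{s,t\}$.

For $z\in Z=\{0,1\}^{k\times k}$, the pattern $p_z$ has root $R$. For each $(i,j)$ the root has the two children
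$$\{x_i,x_i\}_{ij},\ \{0,1\}_{ij}\quad\text{if }z_{ij}=0,\qquad\qquad \{x_i,0\}_{ij},\ \{x_i,1\}_{ij}\quad\text{if }z_{ij}=1.$$
Besides these $m=2k^2$ cells, it has two children $A(M')$ and one child $A(M\dots M)$ with eight leaves.

The two choices of cells coincide when $x_i$ is $0$ or $1$. This is a small version of the two-example ambiguity in the 1999 onto lower bound. The assignments into $\{0,1\}$ therefore give a set $E$ of $2^k$ distinct images common to all $p_z$.

The second pattern $g$ has root $R$, with $m+1$ children $A(y)$ and one large child $A(y\,y_1\dots y_7)$. It does the work of two patterns, according as $y=M$ or $y=M'$. (A related folding of a union into one pattern appears in [Miklau & Suciu, 2004].) Let $L_z=L(p_z)\cup L(g)$. Let $L_*$ consist of $L(g)$ and all instances containing a member of $E$.

The pattern $g$ matches no member of $E$. Its large child would have to use the only child with eight leaves, which forces $y=M$. It would then need $m+2$ children containing $M$, and there are only $m+1$.

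*Condition (a).* Let $t\notin L_*$ contain an image $e$ of some $p_z$, and fix an embedding. The cells and the eight-leaf child occupy $m+1$ children of the root of $t$. We make two observations.

1. No other $A$-child of the root has a child labeled $M$. Otherwise $g$ matches with $y=M$.
2. No node occupied by the root of a cell has more than seven children. Otherwise $g$ matches with $y=M'$. Its large child uses that node, and its small children use the nodes of the other $m-1$ cells and of the two copies of $A(M')$.

So the cells occupy exactly those $A$-children of the root that have seven children, including one labeled $M$. It follows that $t$ determines $e$.

Since $e\notin E$, there is an $i$ for which the pairs at the addresses $(i,j)$ contain a label other than $0$ and $1$. For this $i$ and every $j$, we have $z_{ij}=0$ exactly when one of the two pairs at $(i,j)$ is $\{0,1\}$. Thus $t$ fixes $k$ bits of $z$, and (a) holds with $N=2^k$.

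*Condition (b).* Suppose $L(h)\subseteq L_*$ and $h\theta\sqsubseteq e\in E$. Then $h\theta\notin L(g)$, so $h\theta$ contains a member of $E$. Comparing sizes gives $h\theta=e$.

Suppose $h$ has a variable. Change its value to a label not used above, obtaining an image $e'$. This image has the size of $e$ and is not in $E$, so it contains no member of $E$. It is not in $L(g)$ either, because changing the new label back would turn a match of $g$ in $e'$ into a match in $e$. This contradicts $L(h)\subseteq L_*$. Hence $h=e$, and $h$ matches just one member of $E$.

The sizes of $p_z$ and $g$ are $16k^2+14$ and $4k^2+12$. Lemma 1 completes the proof. □

## 4 NEGATIVE RESULT FOR ONE TREE OVER A FINITE ALPHABET

### 4.1 EXAMPLE ILLUSTRATING THE PROOF

Over the alphabet $\{0,1\}$, consider the patterns
$$0(x_1\,x_2\dots x_k\;x_1)\qquad\text{and}\qquad 0(x_2\dots x_k\;0\;1).$$
The leaves of either image are the values of $x_1,\dots,x_k$ together with one more label. That label is $x_1$ in the first case and the complement of $x_1$ in the second. So a subtree can display a function of the variables while revealing nothing else except their multiset of values. We extend this to every finite alphabet and every shallow formula.

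Our targets display a long *tag* and one *control bit*. For certain assignments the tag is a secret string $z$. Other assignments give similar images in which the tag is a decoy and the control bit is a checksum of the tag. A query that tries many values of $z$ at once will contain a decoy, so its answer will be uninformative.

It remains to stop the learner from describing just the non-secret images with a few patterns, and then obtaining $z$ as a counterexample. We arrange that a pattern covering many of these images can change its control bit without changing its tag. It must then produce a wrong checksum.

### 4.2 NON-LEARNABILITY OF ONE TREE

**Theorem 3** *There is a constant $d_0$ with the following property. Let $|\Sigma|=q\ge2$ be finite, let $d\ge d_0$, and let $0\le f\le\min(q-2,\,d/100)$. There is a family of single patterns, each of size $(q+d)^{O(1)}$ with $q-f$ distinct constants and at most $d+f$ variables, on which every learner using EQ, SQ and MQ with forests as hypotheses has worst-case cost at least*
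$$\min(q,d)^{d/160}.$$
*This holds even if no counterexample is larger than the target.*

Here $f$ counts the labels that the target does not use, and $d$ bounds the excess of symbols over labels.

**Notation:** Let $\Sigma=\{0,\dots,q-1\}$. Let $r\ge 2$ be the largest power of two not exceeding $\min(q,\sqrt d)$. Then
$$\min(q,d)\le\min(q,\sqrt d)^2<4r^2\le r^4.\tag{1}$$

The *palette* is a list of symbols $c=(c_0,\dots,c_{q-1})$. For $j<q-f$, the symbol $c_j$ is the constant $j$. The other $f$ symbols are distinct variables. An assignment $\theta$ is *full* if the labels $\theta(c_j)$ are distinct. Under a full assignment every variable $x$ has a unique *index* $j$ with $\theta(x)=\theta(c_j)$. This is where finiteness of $\Sigma$ is used.

Write $[A_1,\dots,A_m]$ for the tree $0(A_1\dots A_m)$. Write $\langle A_1,\dots,A_m\rangle$ for $[W_1,\dots,W_m]$, where $W_i=[\,[A_i],0,\dots,0\,]$ has $i$ children. The $i$th component of such a tuple can be located from the shape of the tree alone. In particular, tuples are equal exactly when their components agree in order.

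**Displaying a formula:** The first lemma computes a disjunction by a pair of trees, a technique used for tree isomorphism by [Jenner, Köbler, McKenzie, & Torán, 2003].

**Lemma 4** *For every $\ell\ge1$ there are patterns $P,Q$ of size $O(\ell^2)$, with variables $s_1,s'_1,\dots,s_\ell,s'_\ell$ and no constant other than $0$, such that $P\theta=Q\theta$ if and only if $\theta(s_i)=\theta(s'_i)$ for some $i$.*

**Proof:** For $\ell=1$ take $P=s_1$ and $Q=s'_1$. Otherwise let $(P',Q')$ and $(P'',Q'')$ handle the two halves of the list, and put
$$P=[\langle P',P''\rangle,\langle Q',Q''\rangle],\qquad Q=[\langle P',Q''\rangle,\langle Q',P''\rangle].$$
If either smaller pair has equal images, then so do $P$ and $Q$. If neither does, then $\langle P',P''\rangle\theta$ differs from both children of $Q\theta$. The size obeys $S(\ell)\le4S(\lceil\ell/2\rceil)+O(1)$. □

Let $X$ be a nonempty set of variables outside the palette. A *formula of depth 0* over $X$ is true, false, $x=c_j$ or $x\ne c_j$, where $x\in X$ and $j<r$. A formula of depth $D+1$ is "if $\varphi$ then $\psi$ else $\chi$", where $\varphi,\psi,\chi$ have depth $D$. Negation does not increase depth, AND, OR and XOR each add one level, and a formula can be padded to any greater depth. We write $\varphi(\theta)\in\{0,1\}$ for the truth value.

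**Lemma 5** *For each $X$ and $D\ge1$ there are patterns $B_0,B_1$, and a pattern $G_\varphi$ for each formula $\varphi$ of depth $D$ over $X$, with the following properties. They use only $X$ and the palette, and have size $O(12^D|X|rq^4)$. For every assignment $\theta$:*

1. *$G_\varphi\theta=B_{\varphi(\theta)}\theta$.*
2. *$B_0\theta$ and $B_1\theta$ are determined by $\theta(c)$ and the multiset $\theta(X)$.*
3. *$B_0\theta\ne B_1\theta$ if and only if $\theta$ is full.*
4. *$B_0\theta$ and $B_1\theta$ have the same multiset of labels.*

**Proof:** We first obtain properties 1–3 for $D=0$. Given a list $(t_0,\dots,t_{q-1})$ of symbols, substitute into Lemma 4 all pairs $(c_i,c_j)$ with $i<j$, followed by all pairs $(t_i,t_j)$ with $i<j$. Call the resulting patterns $P,Q$ when the list is $c$. Call them $P_{x,j},Q_{x,j}$ when it is $c$ with $c_j$ replaced by $x$. There are three cases.

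- If $\theta$ is not full, then $P\theta=Q\theta$ and $P_{x,j}\theta=Q_{x,j}\theta$.
- If $\theta$ is full and $x$ has index $j$, then $P_{x,j}\theta=P\theta$ and $Q_{x,j}\theta=Q\theta$.
- If $\theta$ is full and $x$ has another index, then $x$ collides with another palette symbol, so $P_{x,j}\theta=Q_{x,j}\theta$.

Also $P\theta\ne Q\theta$ whenever $\theta$ is full.

Let $\mathcal B$ be the multiset of all $P_{x,j}$ and $Q_{x,j}$ with $x\in X$ and $j<r$. Put
$$B_1=G_{\rm true}=[\mathcal B,P],\qquad B_0=G_{\rm false}=[\mathcal B,Q].$$
Property 2 holds because $\mathcal B$ is symmetric in $X$, and property 3 follows by cancelling $\mathcal B\theta$. Obtain $G_{x=c_j}$ from $B_0$ by replacing the child $Q_{x,j}$ with $P_{x,j}$. Obtain $G_{x\ne c_j}$ from $B_1$ by the opposite replacement. The three cases give property 1.

Now suppose properties 1–3 hold at depth $D$. Define
$$A(\varphi,\psi)=[\,[G_\varphi,G_\psi],\ [G_{\neg\varphi},B_0],\ [G_{\neg\psi},B_0]\,],$$
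$$A_1=[\,[B_1,B_1],[B_0,B_0],[B_0,B_0]\,],\qquad A_0=[\,[B_1,B_0],[B_1,B_0],[B_0,B_0]\,].$$
If $\varphi$ and $\psi$ are both true, then $A(\varphi,\psi)\theta=A_1\theta$. In each of the other three cases it equals $A_0\theta$.

At depth $D+1$, use the new patterns $B_1'=[A_1,A_0]$ and $B_0'=[A_0,A_0]$. Represent "if $\varphi$ then $\psi$ else $\chi$" by $[A(\varphi,\psi),A(\neg\varphi,\chi)]$. At most one of the two conjunctions is true, so property 1 holds. Properties 2 and 3 are inherited. Property 4 holds because $A_0$ and $A_1$ each consist of two copies of $B_1$, four copies of $B_0$, and four nodes labeled $0$. Each level multiplies the size by at most 12 and adds a constant. □

**The targets:** Put $b=\lfloor(d-10)/14\rfloor$ and $a=3b+2$. Take lists of new variables $u$ and $v$, each of length $2a$, and $w$, of length $2b+2$. These are $14b+10\le d$ variables. Under a full assignment we also write $u,v,w$ for their vectors of indices.

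Call a vector of length $2a$ *open* if all its entries are below $r$ and, for some $i\le a$, its entries $i$ and $a+i$ are equal.

Using binary notation, identify $\{0,\dots,r-1\}^b$ with $\mathbb F_2^\lambda$, where $\lambda=b\log_2r$. Write $y\cdot y'$ for the inner product modulo 2. Group the vectors of $\{0,\dots,r-1\}^b$ by their multisets of entries, and let $Y$ be a largest group. Then
$$|Y|\ge r^b/(b+1)^r.\tag{2}$$
Fix $y^*\in Y$ and let $w^*=(y^*,y^*,1,0)$. For all $y,y'\in Y$, the vector $(y,y',0,1)$ is a rearrangement of $w^*$ that differs from $w^*$. For any $w$, let $y(w)$ and $y'(w)$ be its first and second blocks of $b$ entries, with entries of $r$ or more replaced by $0$.

For $z\in Z=Y\times Y$, define a control bit $\gamma$ and a tag $(\tau,\tau')\in\mathbb F_2^\lambda\times\mathbb F_2^\lambda$ by the following table.

| | $w\ne w^*$ | $w=w^*$ |
|---|---|---|
| control bit $\gamma$ | $y(w)\cdot y'(w)$ | 1 if $v$ is open, else 0 |
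| tag, if $u$ is open | $(y(w),y'(w))$ | $z$ |
| tag, if $u$ is not open | all zeros | all ones |

Openness, the test $w=w^*$, and the bits of $y(w)$ and $y'(w)$ are built from a constant number of layers of ANDs and ORs of $d^{O(1)}$ arguments. The inner product adds one XOR of $\lambda$ conjunctions. So on full assignments, $\gamma$ is given by a formula over $v,w$, and each tag bit by a formula over $u,w$. We may give all these formulas one depth $D=O(\log d)$, independent of $z$.

Apply Lemma 5 with $X=v\cup w$ to get a pattern $C$ for $\gamma$. Apply it with $X=u\cup w$ to get patterns $T_i,T'_i$ for the tag bits. The target $p_z$ has root $0$ and two subtrees, called *left* and *right*:
$$0\Big(\big\langle\,\langle c\rangle,\langle u\rangle,\langle v\rangle,[w],\,C,\,\langle T_1,\dots,T_\lambda\rangle\big\rangle\Big)\qquad\text{and}\qquad 1\big(\langle T'_1,\dots,T'_\lambda\rangle\big).$$
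It has size $(q+d)^{O(1)}$ and the numbers of constants and variables stated in Theorem 3. The leaves holding the entries of the first four components are the *$c$-, $u$-, $v$- and $w$-leaves*. We call $C$ the *control part* and the $T_i,T_i'$ the *tag parts*. Note that the $w$-leaves are unordered.

Consider an image of any $p_z$ under a full assignment. By Lemma 5, the tree determines $\theta(c)$, $u$, $v$, the multiset of $w$, the control bit and the tag. Conversely, and independently of $z$:

- its left subtree is determined by $\theta(c)$, $u$, $v$, the multiset of $w$, $\gamma$ and $\tau$;
- its right subtree is determined by $\theta(c)$, the multisets of $u$ and $w$, and $\tau'$.

Call $\theta$ *secret* if it is full, $u$ is open, and $w=w^*$. If $\theta$ is not secret, then $p_z\theta$ does not depend on $z$. For full assignments this follows from the table, and for the others from $B_0\theta=B_1\theta$. Let $K$ be the set of images under non-secret assignments. They all have the same size $n$. Let $L_*$ be the set of instances containing a member of $K$.

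The next lemma ends with the standard rectangle bound for inner product [Kushilevitz & Nisan, 1997].

**Lemma 6** *An instance $t\notin L_*$ is matched by $p_z$ for at most $2\,f!\,(2a+1)^r\,r^b$ values of $z$.*

**Proof:** For each such $z$ choose $\theta_z$ with $p_z\theta_z\sqsubseteq t$. This assignment must be secret. Group the values $z$ by $\theta_z(c)$, the multiset of $u$, and $\gamma$. There are at most $2\,f!\,(2a+1)^r$ groups.

Fix a group, with control bit $\gamma$. Let $U$ and $U'$ be the sets of first and second halves of its members. Take $y\in U$ and $y'\in U'$, coming from members $z$ and $\hat z$ respectively. The left subtree of $p_z\theta_z$ and the right subtree of $p_{\hat z}\theta_{\hat z}$ have different root labels, so they embed at different children of the root of $t$. Hence $t$ contains the tree $e$ with root $0$ and these two subtrees.

Suppose $y\cdot y'=\gamma$. Modify $\theta_z$ by setting $w=(y,y',0,1)$. The new assignment is not secret. It has the same multiset of $w$, the control bit $\gamma$, and the tag $(y,y')$. Its image is therefore $e$. This gives $e\in K$, contradicting $t\notin L_*$.

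So the inner product is constant on $U\times U'$. For fixed $y_0\in U$ and $y_0'\in U'$, the sets $U-y_0$ and $U'-y'_0$ span orthogonal subspaces of $\mathbb F_2^\lambda$. The group thus has at most $|U||U'|\le2^\lambda=r^b$ members. □

Let $S$ be the set of vectors in $\{0,\dots,r-1\}^{2a}$ that are not open, so $|S|=(r(r-1))^a\ge r^a$. For $\alpha,\beta\in S$, let $e(\alpha,\beta)\in K$ be the image with $\theta(c_j)=j$ for all $j$, $u=\alpha$, $v=\beta$ and $w=w^*$. Its control bit is $0$ and its tag is all ones. Let $E$ be the set of these $|S|^2$ distinct instances.

**Lemma 7** *A pattern $h$ with $L(h)\subseteq L_*$ matches at most $|E|/r^b$ members of $E$.*

**Proof:** Suppose $h\theta\sqsubseteq e\in E$. Every member of $L_*$ has at least $n$ nodes, so $h\theta=e$. Every image of $h$ then has $n$ nodes and lies in $K$. The parts of a member of $K$ are located using only its shape and its internal labels. Hence $h$ has its own $c$-, $u$-, $v$- and $w$-leaves, control part and tag parts, and these give the corresponding parts of each of its images.

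Call a variable of $h$ *private to $u$* if it occurs at a $u$-leaf but at no $c$-, $v$- or $w$-leaf. Define *private to $v$* symmetrically.

By properties 1, 2 and 4 of Lemma 5, the $c$-, $v$- and $w$-leaves of a member of $K$ determine the multiset of labels in its control part. Changing the value of a variable private to $u$ therefore leaves that multiset unchanged. So such a variable does not occur in the control part of $h$. In the same way, a variable private to $v$ occurs in no tag part.

Suppose $h$ has both a variable $x$ private to $u$ and a variable $x'$ private to $v$. Pick a position of $u$ holding $x$. Its partner position, at distance $a$, has a different label in $e$ and so does not hold $x$. Giving $x$ that label makes $u$ open. Likewise, one change to $x'$ makes $v$ open. Starting from $\theta$, these two changes produce four members of $K$, all with the same $c$- and $w$-leaves.

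1. With neither change, the control bit is $0$ and the tag is all ones.
2. With only $x'$ changed, the tag is still all ones and $u$ is still not open. By the table, an assignment producing this member of $K$ has $w=w^*$. Since $v$ is now open, the control bit is $1$.
3. Now also change $x$ in each of these two assignments. This affects neither the $v$-leaves nor the control part, so the two new images have control bits $0$ and $1$.

The two new images come from assignments that differ only at $x'$. They therefore have the same $u$ and the same tag $(\tau,\tau')$. Both lie in $K$ and have $u$ open, so both come from assignments with $w\ne w^*$. By the table, both have control bit $\tau\cdot\tau'$. This is a contradiction.

Suppose then that no variable is private to $u$. Whenever $h\eta=e(\alpha,\beta)$, the vector $\alpha$ is determined by $\beta$ and by the labels that $\eta$ puts on the $2b+2$ individual $w$-leaves of $h$. These labels are below $r$. So $h$ matches at most $|S|\,r^{2b+2}$ members of $E$. The same count applies if no variable is private to $v$. Finally, $|S|/r^{2b+2}\ge r^{a-2b-2}=r^b$. □

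**Proof of Theorem 3:** By Lemma 6 and (2), an instance outside $L_*$ is matched by a fraction at most
$$2\,f!\,(2a+1)^r(b+1)^{2r}r^{-b}\ \le\ 2\,f!\,d^{3r}r^{-b}$$
of the targets. By (1), $f\le r^4$, so $f!\le r^{4f}\le r^{d/25}$. Also $2d^{3r}\le r^{1+3\sqrt d\log_2d}$ and $b\ge d/14-2$. Since $1/14-1/25>1/40$, the fraction is at most $r^{-d/40}$ once $d$ exceeds an absolute constant. For such $d$ we also have $b\ge d/40$.

With Lemma 7, both conditions of Lemma 1 hold for $N=r^{d/40}$. By (1), $N\ge\min(q,d)^{d/160}$. □

**Corollary 8** *Consider learning a single pattern from EQ, SQ and MQ with forests as hypotheses, over $q$ labels.*

1. *For each fixed $q\ge2$, patterns with at most $k$ variables and size $k^{O(1)}$ require cost $2^{\Omega(k)}$.*
2. *Patterns with two constants, at most $101q$ variables and size $q^{O(1)}$ require cost $q^{\Omega(q)}$.*
3. *Patterns with at most $q+\lceil\log_2q\rceil$ symbols and size $q^{O(1)}$ require cost $q^{\Omega(\log\log q)}$.*

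**Proof:** In Theorem 3 take $(d,f)$ to be $(k,0)$, $(100q,\,q-2)$ and $(\lceil\log_2q\rceil,0)$ respectively. □

## 5 BOTTOM-UP ALGORITHM FOR ONE TREE WITH ENOUGH LABELS

### 5.1 ALGORITHM DESCRIPTION

The algorithm in Figure 1 uses the pruning and leaf duplication of [Amoth, Cull, & Tadepalli, 1999]. It works on instances, needs only one unused label at a time, and treats labels in decreasing order of their *count*, the number of nodes that carry them.

**Pruning:** The routine *prune* visits the non-root nodes of a positive instance, children before parents. It deletes a node if that node is currently a leaf and MQ accepts the result.

**Splitting:** Let $b$ be a label absent from $e$. Let $i$ be a leaf of $e$ with label $a$, and let $j$ be another node with label $a$. To form the *trial* $e_{ij}$, relabel $i$ with $b$, and give every $a$-leaf other than $i$ and $j$ a new sibling leaf labeled $b$. If $a$ has count $k$ in $e$, then $a$ and $b$ both have count at most $k-1$ in $e_{ij}$.

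```
e = prune(counterexample to the empty forest)
for k = size(e) down to 2
    while some label b is absent from e, and MQ accepts a
          trial e_ij for this b and some label of count k
        e = prune(e_ij)
for each label a of e
    mark a if MQ accepts e with every a replaced by one other label
return e with its marked labels replaced by distinct variables
```

Figure 1: Learning One Pattern from One Positive Example

### 5.2 ANALYSIS OF ALGORITHM

**Lemma 9** *Given $t\in L(p)$, the routine prune returns an image of $p$ contained in $t$, using at most one MQ per node.*

**Proof:** The result is positive. If one of its non-root leaves could be deleted, then that node was already a leaf when visited, and its deletion would have been accepted then. So the result is a minimal member of $L(p)$. □

**Theorem 10** *A single pattern $p$ of size $n$ with at most $|\Sigma|$ symbols is learnable in polynomial time from one positive example, of size $m$, and $O(m+n^3)$ membership queries.*

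**Proof:** Call a label of an image $e$ *pure* if every assignment with $p\theta=e$ sends exactly one symbol to it. We show that throughout stage $k$, every label of count greater than $k$ is pure. This is vacuous at the start.

Consider a step of stage $k$ that replaces $e$ by $e'\sqsubseteq e_{ij}$. Call a label of $e$, or a symbol of $p$, *heavy* if it occurs more than $k$ times. By the invariant, heavy symbols and heavy labels correspond one to one, with equal counts. In $e_{ij}$ the heavy labels have their old counts, and all other labels have count at most $k$. So an assignment producing $e'$ sends heavy symbols to heavy labels and uses up all nodes with those labels. Each heavy label thus keeps its count and receives at least one heavy symbol, hence exactly one, and receives no other symbol. The invariant is preserved.

The same step reduces the number of labels of count exactly $k$. So stage $k$ has at most $n/k$ steps.

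Suppose the stage ends because no label is absent. Then $e$ has at least as many labels as $p$ has symbols, and all labels are pure. Suppose instead that it ends because all trials fail, and that a label $a$ of count $k$ is not pure. Then some assignment producing $e$ sends both a variable $x$ and another symbol to $a$. Let $i$ be an occurrence of $x$, and let $j$ be an occurrence of the other symbol. Reassigning $x$ to $b$ gives an image contained in $e_{ij}$, a contradiction. So the invariant passes to stage $k-1$.

At the end all labels are pure, since labels of count 1 always are. Thus $e$ is $p$ with its variables replaced by distinct labels that are not constants of $p$. Replacing such a label gives another image. Replacing a constant gives a tree that lacks this constant, and so is negative. The algorithm therefore returns $p$, up to renaming of variables.

Each round of stage $k$ needs at most $nk$ trials and $2n$ pruning queries. A stage takes $O(n^2)$ queries, which gives the bound. □

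**Theorem 11** *Over $q$ labels, a single pattern with $k$ variables is learnable from EQ and MQ, with forests as hypotheses, at cost $O(q^k(q^k+m))$, where $m$ bounds the size of the counterexamples.*

**Proof:** Maintain a forest of images of the target, initially empty. Every counterexample is positive, and by Lemma 9 it prunes to an image not yet in the forest. There are at most $q^k$ images. □

For $q\le k$, Theorem 3 with $d=k$ and $f=0$ gives the lower bound $q^{\Omega(k)}$. So, up to a constant factor in the exponent, no learner with forests as hypotheses improves on listing all the images.

## 6 DISCUSSION/SUMMARY

Figure 2 collects the results for one-to-one into matching with forests as hypotheses.

| Target | Alphabet | Queries | Polynomial time? | Justification |
|---|---|---|---|---|
| one tree, at most $\lvert\Sigma\rvert$ symbols | finite or infinite | EQ, MQ | yes | Theorem 10 |
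| one tree, at most $q+\lceil\log_2q\rceil$ symbols | $q$ labels, $q$ growing | EQ, SQ, MQ | no | Corollary 8 |
| one tree | any fixed $q\ge2$ | EQ, SQ, MQ | no | Corollary 8 |
| two trees of depth 2 | infinite | EQ, SQ, MQ | no | Theorem 2 |

Figure 2: Learnability under Into Matching

Into matching helps a learner because one enlarged instance can test many alternatives. The answer is informative only if the instance contains no image that the learner already knows. A second target tree can supply such an image. Over a finite alphabet, a single tree can supply it through a different assignment of its own variables.

**Future Work:** We do not know whether a pattern with exactly $q+1$ symbols is learnable in polynomial time over $q$ labels. The targets of Theorem 3 have logarithmic depth, and the case of constant depth is open. Our lower bounds also leave open what can be done with hypotheses other than forests.

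## References

[Amoth, Cull, & Tadepalli, 1998] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1998. Exact learning of tree patterns from queries and counterexamples. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*, 175–186.

[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1999. Exact learning of unordered tree patterns from queries. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, 323–332.

[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. 2001. On exact learning of unordered tree patterns. *Machine Learning* 44(3):211–243.

[Angluin, 1988] Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

[Angluin, 1990] Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning* 5(2):121–150.

[Arimura, Ishizaka, & Shinohara, 1995] Arimura, H.; Ishizaka, H.; and Shinohara, T. 1995. Learning unions of tree patterns using queries. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 997, 66–79.

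[Jenner, Köbler, McKenzie, & Torán, 2003] Jenner, B.; Köbler, J.; McKenzie, P.; and Torán, J. 2003. Completeness results for graph isomorphism. *Journal of Computer and System Sciences* 66(3):549–566.

[Kushilevitz & Nisan, 1997] Kushilevitz, E., and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

[Miklau & Suciu, 2004] Miklau, G., and Suciu, D. 2004. Containment and equivalence for a fragment of XPath. *Journal of the ACM* 51(1):2–45.
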